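# Strong Data Processing Determines the Worst-case Beam Width Exponent of Balanced Tree Retrievers

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage recommender system runs beam search on a tree so that its ranker sees only a few of the $N$ items. We determine how wide the beam must be, for every family of rankers and on worst-case catalogs. In our model, users and items have $b$-bit features, each item is stored once in a balanced $B$-ary tree, each node holds $\mathrm{poly}(b)$ bits, and the computation of node scores is unrestricted. The task is to retrieve, with probability close to one, a target that the ranker prefers by a given margin. We prove that beam width $(N/B)^{1-s}$ is sufficient, and necessary in the worst case, up to $\mathrm{poly}(b)$ factors and an arbitrarily small change in the exponent. Here $s$ is a strong data processing constant defined by the rankers and their margins alone. We compute $s$ for normalized multi-vector and one-hidden-layer ReLU rankers, and obtain a generalization bound for the whole system that has no complexity term for the retriever.

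## 1 Introduction

Large recommender systems cannot apply their most accurate model to every item. A retriever proposes candidates, and a ranker chooses among them [9]. Tree retrievers were introduced to make this possible for score functions far more general than an inner product [19]. A beam of fixed width scores only logarithmically many nodes, but the width needed to preserve the ranker's accuracy may grow with the catalog.

Zhang, Liu, Lian and Chen [18] studied the generalization error of these systems. Their Corollary 4.2 shows that two stages match exhaustive ranking exactly when the retrieval error falls below a certain threshold. They bound the retrieval error by an empirical loss plus a complexity term, and interpret the number of branches as a trade-off between cost and accuracy. This leaves open a question that more data cannot resolve: for a given ranker, at what beam width does a tree with small retrieval error exist at all?

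We answer this question at the level of exponents. Consider a distribution of user–item pairs on which the ranker almost always prefers the paired item to a random one. Reveal a noisy bit about the item, and measure what fraction of its information is also information about the user. Take the best bit, and then the worst distribution. The resulting fraction $s$ is the saving in the exponent.

Our results concern a single balanced tree with polynomially many bits per node. They count scored nodes and do not bound the time to build the tree or evaluate a score. In this model, the contributions are as follows:

- For every family of rankers, the optimal worst-case beam width exponent for retrieving margin-separated targets with recall close to one is $1-s$. No metric, product or smoothness structure is assumed.
- The upper bound holds for every catalog and every separated user–item pair, while the lower bound uses i.i.d. catalogs. Arbitrary catalogs are therefore no harder, in the exponent, than the hardest random ones.
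- With margin $\gamma$ and the normalizations of Theorem 4.4, the exponent is $1-\gamma^2/M$ for items with $M$ vectors and $1-4\gamma^2$ for one-hidden-layer ReLU networks. It is below one for norm-bounded networks of fixed depth, and equals one for $\ell_1$–$\ell_\infty$ inner products.
- At the beam width of our upper bound, the ranker's margin generalization bound holds for the whole system, up to a prescribed additive error.

Section 2 reviews earlier work, Section 3 defines the model, Section 4 states the results, and Section 5 concludes. The appendices contain the proofs.

## 2 Related Work

### 2.1 Two-stage Recommender Systems

TDM [19] learns a tree together with a neural node scorer. Zhuo et al. [20] and Liu et al. [13] study losses whose minimizers are Bayes optimal under beam search. The optimal score of a node depends on all the items below it, so these results do not say what a node of limited size can achieve. The generalization bounds in [13, 18] control estimation error, whereas we study approximation error. Hou et al. [10] examine limits that the decoding tree places on generative recommenders.

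### 2.2 Theoretical Work

The closest results come from similarity search. Andoni and Razenshteyn [7] reduce worst-case Euclidean data to essentially random data, and Andoni et al. [5] obtain the corresponding time–space trade-offs. These reductions use Euclidean geometry. Ahle and Knudsen [1] relate data-independent set similarity search to hypercontractivity.

Two frameworks apply more generally. Andoni et al. [6] build cell-probe indexes for metric spaces from a cutting modulus. Andoni, Jiang and Weinstein [4] build indexes for arbitrary predicates from communication protocols under product distributions. Neither identifies the optimal query exponent for a general score function. Khanna, Padaki and Waingarten [12] study how to learn a partition tree efficiently when a perfect one exists. Information-theoretic limits for databases from memoryless sources appear in [16, 17].

We borrow three ideas. Multiplicative weights were used to give a data-dependent partition a short description in [6], and the form used here resembles the regularity lemma of [15]. Our lower bound counts short descriptions, as in [8]. Scoring a node by the probability mass below it is standard for probabilistic label trees [11]. The new steps turn a noisy bit into a deterministic split, and then into a balanced tree for an arbitrary catalog, with arbitrarily small loss in the exponent.

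## 3 Preliminaries

### 3.1 Notation

Logarithms are natural. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. Users and items have features in sets $\mathcal X,\mathcal U\subseteq\{0,1\}^b$, where $b\ge2$. A *catalog* is a set $\mathcal Y\subseteq\mathcal U$ of $N$ items. The number of branches is $B\in\{2,\dots,N\}$, and the beam width is $K$.

A *law* is a distribution $P$ of a pair $(X,U)\in\mathcal X\times\mathcal U$. Its marginals are $P_X$ and $P_U$, and $P_{X|S}$ is the distribution of $X$ given $U\in S$.

### 3.2 Background

#### 3.2.1 Ranker Model

A *ranker* consists of $\mathcal X$, $\mathcal U$, a function $f:\mathcal X\times\mathcal U\to\mathbb R$ and a margin $\gamma\ge0$. The *rivals* of item $u$ for user $x$ form the set
$$\mathcal C(x,u)=\{u'\in\mathcal U: f(x,u')\ge f(x,u)-\gamma\},$$
which contains $u$. A pair $(x,y)$ is *$k$-separated in $\mathcal Y$* if $y\in\mathcal Y$ and $|\mathcal C(x,y)\cap\mathcal Y|\le k$. Thus 1-separated means that $y$ beats every other catalog item by more than $\gamma$.

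#### 3.2.2 Tree Structure Retriever Model

A *$t$-bit scorer* is any function $F:\mathcal X\times\{0,1\}^t\to\mathbb R$, where $t\ge1$. It may depend on the ranker, but not on the catalog.

A *retriever* orders the catalog and builds the tree of depth $D=\lceil\log_BN\rceil$ whose nodes at depth $l$ are consecutive blocks of $B^{D-l}$ items. The last block may be shorter. Each node $v$ receives a parameter $\theta_v\in\{0,1\}^t$. The order and the parameters may depend on the catalog and on the data distribution in any way.

Beam search starts from $\mathcal B_0(x)=\{\text{root}\}$. The set $\mathcal B_{l+1}(x)$ consists of the $K$ children of nodes in $\mathcal B_l(x)$ with the largest scores $F(x,\theta_v)$, or all of them if there are fewer. Ties go to the left. The system outputs an item $h(x)$ maximizing $f(x,\cdot)$ over $\mathcal B(x)=\mathcal B_D(x)$. As in [18], for $(x,y)\sim\mathcal D$ we write
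$$P^{\rm err}_{\rm retrieve}=\Pr[y\notin\mathcal B(x)],\qquad P^{\rm err}_{\text{two-stage}}=\Pr[h(x)\ne y].$$

**Definition 3.1.** Let $\mathscr R$ be a family of rankers, with varying $b$. An exponent $\rho\in[0,1]$ is *achievable* if for every $\beta\in(0,1)$ there is a constant $C$ such that each ranker in $\mathscr R$ has a scorer with $t\le b^C$ and the following property. For every catalog, every $B$, and every distribution $\mathcal D$ on 1-separated pairs, some retriever with this scorer has
$$K\le b^C(N/B)^\rho\qquad\text{and}\qquad P^{\rm err}_{\rm retrieve}\le\beta .$$

#### 3.2.3 Strong Data Processing

The *pairwise error* of a law is
$$\mathrm{err}(P)=\Pr[U'\in\mathcal C(X,U)],$$
where $(X,U)\sim P$ and $U'\sim P_U$ is independent of $(X,U)$. This is the ranker's AUC loss at margin $\gamma$ against random negatives. An *item bit* is a binary variable $V$ generated from $U$ alone by a randomized map.

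**Definition 3.2.** For $s\in[0,1]$ and $n\ge2$, a ranker is *$(s,n)$-informative* if every law with $\mathrm{err}(P)\le1/n$ has an item bit satisfying
$$I(X;V)\ge s\,I(U;V)+1/n. \tag{1}$$
Let $s(\mathscr R)$ be the supremum of those $s$ for which, for some constant $C\ge1$, every ranker in $\mathscr R$ is $(s,b^C)$-informative. If there is no such $s$, set $s(\mathscr R)=0$.

The property is preserved when $s$ decreases or $n$ increases. For one law, the supremum of $I(X;V)/I(U;V)$ over variables $V$ generated from $U$ is the classical strong data processing constant [2, 3]. Definition 3.2 takes the worst case over laws on which the ranker is accurate, and excludes bits that carry negligible information. It mentions neither catalogs nor trees.

## 4 Theory Results

**Theorem 4.1.** *For every family of rankers, the infimum of the achievable exponents is*
$$1-s(\mathscr R).$$
*The value is unchanged if Definition 3.1 is restricted to binary trees, or to complete trees of one fixed depth $D\ge2$.*

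This follows from two non-asymptotic bounds for a single ranker.

### 4.1 Retriever

**Theorem 4.2.** *Suppose the ranker is $(s,n)$-informative. Let $0<\varepsilon\le s/2$, $\beta\in(0,1)$ and $\rho=1-s+2\varepsilon$. There are a constant $C=C(\varepsilon,\beta)$ and a scorer with $t\le n^Cb^3$ such that the following holds. For every catalog, every $B$ and every $k\in\{1,\dots,N\}$, there is a random retriever with this scorer for which, whenever*
$$K\ge\max\big\{k,\ n^Ck^{1-\rho}(N/B)^\rho\big\}, \tag{2}$$
*each $k$-separated pair satisfies $\Pr[y\notin\mathcal B(x)]\le\beta$.*

The probability is over the construction only, which uses no user distribution. Taking $k>1$ covers users for whom many items are nearly tied.

The proof has three obstacles to overcome. First, the bit in (1) is noisy, and sending items to random children would waste depth. A variational argument replaces it by a deterministic set. Second, that set may take as many bits to describe as the catalog. We replace the catalog by a short model that predicts the performance of its own split. Third, (1) is only an average. The minimax theorem and a supermartingale turn it into a guarantee for each pair.

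**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le1/2$ and $0\le s<1-\varepsilon$. Suppose the ranker is not $(s,n)$-informative, and let $P$ be a law witnessing this. Fix a $t$-bit scorer and $N=B^D$ with $N^2\le\varepsilon n/32$.*

*Draw $N$ items independently from $P_U$. Let $\mathcal D$ choose $y$ uniformly among them and $x\sim P(\cdot\mid U=y)$, conditioned on $(x,y)$ being 1-separated. With probability at least $1/2$, the items are distinct, $\mathcal D$ is well defined, and every retriever with this scorer and $P^{\rm err}_{\rm retrieve}\le\varepsilon/4$ has*
$$K\ge c\Big(\frac{N}{tB}\Big)^{1-s/(1-\varepsilon)}.$$

Exhaustive ranking makes no errors on $\mathcal D$. The bound applies even when the tree and its parameters are optimized with full knowledge of $\mathcal D$.

#### 4.1.1 Effect of Model Architectures

In the following families, the embeddings are arbitrary functions of the features, and dimensions and widths are unrestricted. The margin $\gamma$ is fixed within each family.

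A *bounded network* has inputs in $[-1,1]$, each depending on $x$ alone or on $u$ alone. Each gate applies a fixed continuous activation, multiplies two values, or forms a linear combination with coefficients of $\ell_1$ norm at most $B_1$. The MLP and target attention models of [18] have this form when the rows of their weight matrices are bounded in $\ell_1$, and the embedding coordinates and history length are bounded.

**Theorem 4.4.**

*(a) **Multi-vector items.** Fix $M\ge1$ and $0<\gamma<1$. For $f=\max_{j\le M}\langle\phi(x),\psi_j(u)\rangle$, with vectors in the Euclidean unit ball, $s(\mathscr R)=\gamma^2/M$.*

*(b) **One hidden layer.** Fix $0<\gamma<1/2$. For $f=\sum_ic_i\,\mathrm{ReLU}(a_i(x)+a_i'(u))$, with $\sum_i|c_i|\le1$ and $|a_i|,|a_i'|\le1$, we have $s(\mathscr R)=4\gamma^2$.*

*(c) **Deep models.** Fix $\gamma>0$. For bounded networks with a fixed depth, activation and $B_1$, we have $s(\mathscr R)>0$.*

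*(d) **$\ell_1$–$\ell_\infty$ inner products.** Fix $0<\gamma<1$. For $f=\langle\phi(x),\psi(u)\rangle$, with $\|\phi\|_1\le1$ and $\|\psi\|_\infty\le1$, we have $s(\mathscr R)=0$.*

For $M=1$, the exponent $1-\gamma^2$ agrees with the near-linear-space exponent for random Euclidean instances in [5], and we do not claim this value as new. The positive results in (b) and (c) reduce to that case. Part (d) shows that a linear score with a constant margin need not allow any polynomial saving.

#### 4.1.2 Insights from the Bounds

**Branches.** Put $s=s(\mathscr R)$, and ignore polynomial factors in $b$ and the slack in the exponent. The required beam width is $(N/B)^{1-s}$, and the number of nodes scored at the last level is
$$KB=N^{1-s}B^{s}.$$
For $0<s<1$, more branches allow a narrower beam but require more scores. This is consistent with the experiment of [18], where recall improves with $B$ at a fixed beam width. It also shows that branching has an effect that persists with unlimited data.

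**Replication.** Storing each item once is a real restriction. In Theorem 4.4(a), a separated target is also separated for the single-vector ranker that attains its maximum. Building one tree for each of the $M$ vectors therefore reduces the exponent from $1-\gamma^2/M$ to at most $1-\gamma^2$.

### 4.2 Ranker

The retriever of Theorem 4.2 depends on training data only through the ranker, so it adds no estimation error. Fix a catalog and write $\Delta_f(x,y)=f(x,y)-\max_{y'\in\mathcal Y\setminus\{y\}}f(x,y')$. Let $\hat{\mathcal R}_m$ denote empirical Rademacher complexity.

**Corollary 4.5.** *Let every $f\in\mathcal F$, with margin $\gamma>0$, be $(s,n)$-informative. Equip each $f$ with the retriever of Theorem 4.2, with $k=1$ and $K$ satisfying (2). For any distribution on $\mathcal X\times\mathcal Y$, with probability at least $1-\delta$ over $m$ independent examples, all $f\in\mathcal F$ satisfy*
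$$P^{\rm err}_{\text{two-stage}}\le\frac1m\sum_{i=1}^m\mathbb I[\Delta_f(x_i,y_i)\le2\gamma]+\frac2\gamma\hat{\mathcal R}_m(\{\Delta_f:f\in\mathcal F\})+3\sqrt{\frac{\log(2/\delta)}{2m}}+\beta .$$
*The left side is averaged over the random retriever.*

## 5 Conclusion

For a single balanced tree with polynomial-size nodes, one information-theoretic constant gives the optimal worst-case beam width exponent for separated targets at recall close to one. The same constant describes the trade-off in the number of branches.

The general construction is not computationally efficient, and its polynomial factors are large. Finding the optimal exponent for polynomial-time scorers, or for arbitrary rankers when items may be replicated, is left open.

## A Proof of Results

### A.1 Proof of Theorem 4.2

We first replace the noisy bit by a set.

**Lemma A.1.** *Let the ranker be $(s,n)$-informative, let $L\ge1$, and put $\Lambda=16n^3L\log(eL)$. If $\mathrm{err}(P)\le\Lambda^{-2}$, there is a set $S\subseteq\mathcal U$ with $p=P_U(S)>0$ and*
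$$p\,\mathrm{KL}(P_{X|S}\|P_X)\ge p\,(s\log L-1)+2/\Lambda .$$

*Proof.* Expectations are under $P$. For $Z\ge0$ let $\mathrm{Ent}\,Z=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$. This functional is nonnegative, convex and positively homogeneous, and hence subadditive. For $r:\mathcal U\to[0,\infty)$ put $Tr(x)=\mathbb E[r(U)\mid X=x]$ and
$$G(r)=\mathrm{Ent}\,Tr-s\,\mathrm{Ent}\,r+\mathbb Er .$$

Let $r$ maximize $G$ on the compact set $\{0\le r\le L,\ \mathbb Er\le1\}$, and put $\mu=\mathbb Er$. Then
$$1=G(1)\le G(r)\le\mu\log(eL/\mu)\le\mu\log(eL)+1/e,$$
so $\mu\ge1/(2\log(eL))$. The law $Q(x,u)=P(x,u)r(u)/\mu$ therefore satisfies
$$\mathrm{err}(Q)\le(L/\mu)^2\,\mathrm{err}(P)\le1/n .$$

Take an item bit $V$ satisfying (1) under $Q$. Put $\varphi_v(u)=\Pr[V=v\mid U=u]$ and $\pi_v=Q(V=v)$. Since $H_Q(V)\ge1/n$, Lemma B.1 gives $\pi_v\ge1/(4n^2)$ for both values of $v$. Each function $r_v=r\varphi_v/\pi_v$ has mean $\mu$, and expanding the logarithms gives
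$$\sum_v\pi_v\,\mathrm{Ent}\,r_v=\mathrm{Ent}\,r+\mu I_Q(U;V),\qquad
\sum_v\pi_v\,\mathrm{Ent}\,Tr_v=\mathrm{Ent}\,Tr+\mu I_Q(X;V).$$
Hence one of them, say $r'$, has $G(r')\ge G(r)+\mu/n$. It also satisfies $r'\le L':=4n^2L$.

The truncation $r''=\min(r',L)$ is feasible, so $G(r')-G(r'')\ge\mu/n$. Put $S_z=\{u:r'(u)>z\}$. Then
$$r'=r''+\int_L^{L'}\mathbf 1_{S_z}\,dz,\qquad a:=\mathbb Er'-\mathbb Er''=\int_L^{L'}P_U(S_z)\,dz .$$
The derivative of $z\log z$ is at least $1+\log L$ on $[L,\infty)$ and at most $1$ on $(0,1]$. Therefore
$$\mathrm{Ent}\,r'-\mathrm{Ent}\,r''\ge a(1+\log L)-a=a\log L .$$
Applying subadditivity to $\mathrm{Ent}\,Tr'$, we obtain
$$\frac\mu n\le G(r')-G(r'')\le\int_L^{L'}\Big[\mathrm{Ent}\,T\mathbf 1_{S_z}-P_U(S_z)(s\log L-1)\Big]dz .$$
For some $z$ the integrand is at least $\mu/(nL')\ge2/\Lambda$, which forces $P_U(S_z)>0$. Take $S=S_z$ and use the identity $\mathrm{Ent}\,T\mathbf 1_S=P_U(S)\,\mathrm{KL}(P_{X|S}\|P_X)$. ∎

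For the rest of Section A.1, implied constants depend only on $\varepsilon$ and $\beta$. Fix $L=n^{O(1)}$ so large that $\varepsilon\log L\ge1+\log(\Lambda/L)$. Then $s\log L-1\ge(s-\varepsilon)\log\Lambda$. Define
$$\rho_0=1-s+\varepsilon,\qquad w=\frac{1}{3\Lambda^2},\qquad\tau=(w/e^3)^{1/\varepsilon},\qquad\Gamma=\log(1/\tau).$$
Both $1/w$ and $1/\tau$ are $n^{O(1)}$, and $\tau\le w/20$.

Suppose $\mathrm{err}(P)\le3w$, take $S$ from Lemma A.1, and let $W=\mathbb I[U\in S]$. Lemma B.1 gives
$$I(X;W)\ge(s-\varepsilon)p\log\Lambda+2/\Lambda\ge(s-\varepsilon)H(W)+1/\Lambda,$$
and consequently
$$H(W\mid X)\le\rho_0H(W)-3w. \tag{3}$$

We next give such sets short descriptions. A *split* is a pair $\sigma=(S,q)$ with $S\subseteq\mathcal U$ and $q:\mathcal X\to[\tau,1-\tau]$. Its *loss* is
$$\ell_\sigma(x,u)=\begin{cases}-\log q(x),&u\in S,\\-\log(1-q(x)),&u\notin S.\end{cases}$$
For nonempty $Y\subseteq\mathcal U$, let $\nu(u)$ be the fraction of $Y$ on the same side of $S$ as $u$. The *gain* of the split is
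$$g_{\sigma,Y}(u)=-\log\max\{\tau,\nu(u)\}.$$
Loss and gain are defined on all of $\mathcal X\times\mathcal U$ and take values in $[0,\Gamma]$.

**Lemma A.2.** *There is a family $\Sigma$ of splits, independent of the catalog, with $\log|\Sigma|\le n^{O(1)}b^2$ and the following property. If $k\ge1$ and $|Y|\ge k/\tau$, there is a distribution $\Pi_Y$ on $\Sigma$ such that every pair $(x,y)$ that is $k$-separated in $Y$ satisfies*
$$\mathbb E_{\sigma\sim\Pi_Y}\big[\ell_\sigma(x,y)-\rho_0\,g_{\sigma,Y}(y)\big]\le-w. \tag{4}$$

*Proof.* We may assume that such pairs exist. By the minimax theorem for finite games, it suffices to find, for each distribution $\hat P$ on these pairs, a split in $\Sigma$ with $\mathbb E_{\hat P}[\ell-\rho_0g]\le-w$. We describe how to find the split, and then let $\Sigma$ contain all possible outcomes.

*Case 1: some $(x_0,y_0)$ in the support of $\hat P$ has $p:=\hat P_U(\mathcal C(x_0,y_0))>w$.*

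Take $S=\mathcal C(x_0,y_0)$ and $q\equiv w$. Then
$$\mathbb E_{\hat P}\ell\le p\log(1/w)+2w\le p\,(\log(1/w)+2).$$
At most a fraction $k/|Y|\le\tau$ of $Y$ lies in $S$. Since $\rho_0\ge\varepsilon$,
$$\rho_0\,\mathbb E_{\hat P}\,g\ge\varepsilon p\Gamma=p\,(\log(1/w)+3).$$
The difference is at most $-p<-w$. There are at most $2^{2b}$ splits of this kind.

*Case 2: every $(x,y)$ in the support of $\hat P$ has $\hat P_U(\mathcal C(x,y))\le w$.*

For each fully supported law $P$ with $\mathrm{err}(P)\le3w$, fix in advance a split $\sigma(P)$ consisting of a set $S$ satisfying (3) and the function
$$q(x)=\tau+(1-2\tau)P(U\in S\mid X=x).$$
Its loss satisfies $\mathbb E_P\ell\le H(W\mid X)-\log(1-2\tau)\le H(W\mid X)+4\tau$. The values of $\max\{\tau,\nu\}$ on the two sides of $S$ sum to at most $1+\tau$, so Gibbs' inequality gives $\mathbb E_Pg\ge H(W)-\tau$. Hence, for every $Y$,
$$\mathbb E_P[\ell-\rho_0g]\le-3w+5\tau\le-2w. \tag{5}$$

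Put $\eta=w/(2\Gamma)\le w$, and let $P_0$ be uniform on $\mathcal X\times\mathcal U$. Given $P=P_j$, we either finish or find a test $\chi:\mathcal X\times\mathcal U\to[0,1]$ with
$$\mathbb E_P\chi-\mathbb E_{\hat P}\chi\ge\eta. \tag{6}$$

1. Suppose $\mathrm{err}(P)\le3w$. If $\sigma(P)$ has $\mathbb E_{\hat P}[\ell-\rho_0g]\le-w$, we finish. Otherwise (5) shows that $\chi=(\Gamma-\ell+\rho_0g)/(2\Gamma)$ satisfies (6). This test is determined by $P$, $|Y|$ and $|Y\cap S|$.
2. Suppose $\mathrm{err}(P)>3w$ and some $(x_0,y_0)$ in the support of $\hat P$ has $P_U(\mathcal C(x_0,y_0))>2w$. Then $\chi(x,u)=\mathbb I[u\in\mathcal C(x_0,y_0)]$ satisfies (6). This test is determined by $(x_0,y_0)$.
3. In the remaining case take $\chi(x,u)=P_U(\mathcal C(x,u))$. Its mean is $\mathrm{err}(P)>3w$ under $P$ and at most $2w$ under $\hat P$. This test is determined by $P$.

After finding a test, set $P_{j+1}\propto P_je^{-\eta\chi}$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
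$$\mathrm{KL}(\hat P\|P_{j+1})-\mathrm{KL}(\hat P\|P_j)=\eta\,\mathbb E_{\hat P}\chi+\log\mathbb E_{P_j}e^{-\eta\chi}\le-\eta^2/2 .$$
The initial divergence is at most $2b$, so we finish after at most $4b/\eta^2$ updates.

Given $P_j$, the next test is specified by $O(b)$ bits. Over all $k$, $Y$ and $\hat P$, the process can therefore reach only $2^{O(b^2/\eta^2)}$ laws. Let $\Sigma$ consist of the splits $\sigma(P)$ of the reachable laws with $\mathrm{err}(P)\le3w$, together with all splits $(\mathcal C(x_0,y_0),w)$ of the kind used in Case 1. ∎

*Proof of Theorem 4.2.* Set
$$k_0=\max(k,B),\qquad\lambda=\frac{\varepsilon}{2\Gamma},\qquad A=\frac{\log(1/\beta)}\lambda,\qquad J_{\max}=\Big\lfloor\frac{A+b}{w}\Big\rfloor+1 .$$
Then $e^A=n^{O(1)}$ and $J_{\max}\le n^{O(1)}b$.

*Step 1: a recursive partition.* Start with the cell $\mathcal Y$ at depth zero. A cell $Y$ is terminal if $|Y|\le k_0/\tau$ or its depth is $J_{\max}$. Otherwise draw $(S,q)\sim\Pi_Y$ with fresh randomness and create the cells $Y\cap S$ and $Y\setminus S$, discarding an empty one.

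For a user $x$, give the first cell mass one. At each split, pass a fraction $q(x)$ of the mass to $Y\cap S$ and $1-q(x)$ to $Y\setminus S$. Spread the mass of each terminal cell equally over its items. The total mass of the catalog is at most one.

*Step 2: the target's cell has large mass.* Fix a pair $(x,y)$ that is $k$-separated in $\mathcal Y$. Let $Y_0\supseteq\dots\supseteq Y_J$ be the cells containing $y$. The pair is $k$-separated in each of them. Let $\ell_j$ and $g_j$ be its loss and gain at the $j$-th split, and put $Z_j=\ell_j-\rho g_j$, where $\rho=\rho_0+\varepsilon\le1$.

Condition on the earlier splits. By (4),
$$\mathbb EZ_j\le-w-\varepsilon\,\mathbb Eg_j,\qquad\mathbb EZ_j^2\le\Gamma\,\mathbb E[\ell_j+g_j]\le2\Gamma\,\mathbb Eg_j .$$
Since $|\lambda Z_j|\le1$ and $e^z\le1+z+z^2$ on $[-1,1]$, it follows that $\mathbb Ee^{\lambda Z_j}\le1-\lambda w\le e^{-\lambda w}$. Thus $\exp\big(\lambda\sum_{i\le\min(j,J)}(Z_i+w)\big)$ is a supermartingale in $j$. By Markov's inequality, with probability at least $1-\beta$,
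$$\sum_{j\le J}\ell_j+wJ\le A+\rho\sum_{j\le J}g_j. \tag{7}$$

If $J\ge1$, use $g_j\le\log(|Y_{j-1}|/|Y_j|)$ for $j<J$, together with $g_J\le\Gamma$ and $|Y_{J-1}|>k_0/\tau$. This gives $\sum_jg_j\le\log(N/k_0)\le b$. The same bound is trivial if $J=0$. So (7) implies $J<J_{\max}$, and hence
$$|Y_J|\le k_0/\tau,\qquad\text{mass}(Y_J)=e^{-\sum_j\ell_j}\ge e^{-A}(k_0/N)^\rho. \tag{8}$$

*Step 3: the balanced tree.* Order the items so that every cell is an interval, with $Y\cap S$ before $Y\setminus S$. Build the $B$-ary tree of Section 3.2.2 on this order. Score an internal node by the total mass of its block and the adjacent blocks at the same depth. Score a leaf $y'$ by $f(x,y')$.

To compute the mass of the first $i$ items from $x$, it suffices to know the following:

- for each split above the $i$-th item, its index in $\Sigma$, the side taken, and whether the other side is empty;
- the size of that item's terminal cell, and its position in the cell.

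An internal score is a difference of two such prefix masses, and a leaf only needs to store its item. All scores are therefore given by one catalog-independent scorer with
$$t=O\big(J_{\max}(1+\log|\Sigma|)+b\big)\le n^{O(1)}b^3 .$$

*Step 4: the target survives.* Assume (8). The score of each internal ancestor of $y$ includes the mass of every item within $B$ positions of $y$. These include at least $\min(B,|Y_J|)$ items of $Y_J$, which is at least a fraction $B\tau/k_0$ of that cell. The score is therefore at least $(B\tau/k_0)\,e^{-A}(k_0/N)^\rho$.

The scores at any internal depth sum to at most $3$. So the number of nodes at that depth scoring at least as much as the ancestor is at most
$$\frac{3e^A}{\tau}\Big(\frac{k_0}B\Big)^{1-\rho}\Big(\frac NB\Big)^\rho\le n^{O(1)}k^{1-\rho}(N/B)^\rho\le K .$$
By induction on depth, every ancestor enters the beam. At most $k\le K$ leaves score at least $f(x,y)$, so $y\in\mathcal B(x)$. ∎

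### A.2 Proof of Theorem 4.3

The law $P$ has $\mathrm{err}(P)\le1/n$, and every item bit satisfies
$$I(X;V)<s\,I(U;V)+1/n. \tag{9}$$
Let $\mathcal D_0$ be the distribution in the theorem before conditioning.

*Separation.* An item is its own rival, so two independent items coincide with probability at most $1/n$. All $N$ items are thus distinct with probability at least $7/8$. The $\mathcal D_0$-probability that another drawn item is a rival of the target has expectation at most $N/n$. With probability at least $7/8$, it is at most $8N/n\le\varepsilon/4$.

*The upper levels have few descriptions.* Put $\rho=1-s/(1-\varepsilon)\in(0,1]$, $c_0=e^{-10}/8$ and $c=c_0/100$. If $N<100tB$, the claimed bound follows from $K\ge1$. Otherwise choose the depth $l$ whose block size lies in $[100t,100tB)$. Its number of nodes $N_0$ satisfies
$$\frac N{100tB}<N_0\le\frac N{100t}.$$

It suffices to rule out $K\le c_0N_0^\rho$. The map $x\mapsto\mathcal B_l(x)$ is determined by $K$ and by fewer than $2N_0$ node parameters. There are therefore at most $N2^{N/50}$ possible maps, and this collection is fixed before the catalog is drawn.

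*Each map serves few items.* Fix $K$ and one such map, and let $A_v=\{x:v\in\mathcal B_l(x)\}$. Call a node $v$ at depth $l$ *frequent* if $P_X(A_v)>8K/N_0$. Since $\sum_vP_X(A_v)\le K$, at most $N_0/8$ nodes are frequent. For every other node at depth $l$ put
$$S_v=\{u:P(X\in A_v\mid U=u)\ge1-\varepsilon\}.$$

We claim that $p=P_U(S_v)<1/(8N_0)$. Otherwise $p\ge1/n$, and we apply (9) to the bit $\mathbb I[U\in S_v]$. Lemmas B.1 and B.2 give
$$p\Big[(1-\varepsilon)\log\frac{N_0}{8K}-\log2\Big]<sp\log\frac ep+\frac1n\le p\,\big[s\log(8eN_0)+1\big].$$
Hence $(1-\varepsilon)\log(N_0/(8K))<s\log N_0+5$. This contradicts $K\le c_0N_0^\rho$ and $\varepsilon\le1/2$, and proves the claim.

The union $\Omega=\bigcup_vS_v$ thus has $P_U(\Omega)\le1/8$. By Hoeffding's inequality, more than $3N/8$ catalog items lie in $\Omega$ with probability at most $e^{-N/8}$. Since $N\ge200$, we have $N2^{N/50}e^{-N/8}<1/8$. So with probability at least $7/8$, every map has at most $3N/8$ items in its set $\Omega$.

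*Conclusion.* All three events hold together with probability at least $5/8$. Assume that they do, and take any order and any parameters. At most $N/8$ items lie below frequent nodes. At least $N/2$ items therefore lie outside $\Omega$ and below a node that is not frequent. Given such a target, the beam at depth $l$ misses its ancestor with probability greater than $\varepsilon$. The retrieval error exceeds $\varepsilon/2$ under $\mathcal D_0$, and hence exceeds $\varepsilon/4$ under $\mathcal D$. ∎

### A.3 Proof of Theorem 4.1

The exponent $1$ is achievable: take $K=\lceil N/B\rceil$ and score the leaves by $f$. If $0<s<s(\mathscr R)$, apply Theorem 4.2 with $k=1$ and $n=b^{O(1)}$. Averaging over $\mathcal D$ and fixing the randomness shows that $1-s+2\varepsilon$ is achievable. The infimum is therefore at most $1-s(\mathscr R)$.

Suppose some $\rho<1-s(\mathscr R)$ were achievable. Choose $s>s(\mathscr R)$ and $\varepsilon\in(0,1/2]$ with $\rho':=1-s/(1-\varepsilon)>\rho$. Let $C$ be the constant of Definition 3.1 for $\beta=\varepsilon/4$. There is a constant $C_1$ such that, for all $b\ge2$, the condition $N/B\ge b^{C_1}$ implies
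$$c\,\big(N/(b^CB)\big)^{\rho'}>b^C(N/B)^\rho .$$
We can meet this condition with $N=B^D\le b^{C_2}$, for a constant $C_2$, using either $B=2$ or any fixed $D\ge2$.

Choose $C_3$ with $b^{C_3}\ge32b^{2C_2}/\varepsilon$ for all $b\ge2$. Since $s>s(\mathscr R)$, some ranker in $\mathscr R$ is not $(s,b^{C_3})$-informative. Applying Theorem 4.3 to this ranker and its scorer gives a contradiction. ∎

### A.4 Proof of Theorem 4.4

**Lemma A.3.** *Let $f(x,u)=\langle\phi(x),\psi(u)\rangle+f_1(x)+f_2(u)$, where $\phi$ and $\psi$ map into the unit ball of a Hilbert space and $|f|\le4$. If $0<\alpha<\gamma<1$, the ranker is $(\alpha^2,n)$-informative for some $n$ depending only on $\alpha$ and $\gamma$.*

*Proof.* Put $\kappa=(\gamma-\alpha)/4$. If $\mathrm{err}(P)\le1/n$ and $n$ is large, then
$$\mathbb E\langle\phi(X),\psi(U)\rangle-\langle\mathbb E\phi(X),\mathbb E\psi(U)\rangle=\mathbb E[f(X,U)-f(X,U')]\ge\gamma-9/n\ge\alpha+2\kappa .$$

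Let $\xi$ be a standard Gaussian vector in the finite-dimensional span of the embeddings. Let $Z$ and $Z'$ be $\langle\xi,\phi(X)\rangle$ and $\langle\xi,\psi(U)\rangle$ clipped to $[-R,R]$. The $L^2$ error of clipping tends to zero as $R\to\infty$, uniformly in $P$ and the embeddings. So for some $R=R(\kappa)$,
$$\mathbb E_\xi\,\mathrm{Cov}(Z,Z')\ge\alpha+\kappa,\qquad\mathbb E_\xi\,\mathrm{Var}\,Z\le1,\qquad\mathbb E_\xi\,\mathrm{Var}\,Z'\le1 .$$
Fix $\xi$ with $2\,\mathrm{Cov}(Z,Z')-\alpha(\mathrm{Var}\,Z+\mathrm{Var}\,Z')\ge2\kappa$. Expanding $\mathrm{Var}(\mathbb E[Z'\mid X]-\alpha Z)\ge0$ gives
$$\mathrm{Var}\,\mathbb E[Z'\mid X]\ge2\alpha\,\mathrm{Cov}(Z,Z')-\alpha^2\,\mathrm{Var}\,Z\ge\alpha^2\,\mathrm{Var}\,Z'+2\alpha\kappa .$$

For $0<\lambda\le1/(2R)$, let $V\in\{\pm1\}$ be the item bit with $\mathbb E[V\mid U]=\lambda(Z'-\mathbb EZ')$. It is unbiased. A sign with mean $z$ has relative entropy between $z^2/2$ and $z^2/2+z^4$ with respect to an unbiased sign. Hence
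$$I(X;V)-\alpha^2I(U;V)\ge\alpha\kappa\lambda^2-(2R\lambda)^4 .$$
Choose $\lambda$ so that the right side is positive, and enlarge $n$ so that it is at least $1/n$. ∎

**Lower bound on $s$ in (a).** Let $f_j=\langle\phi,\psi_j\rangle$, and let $J(x,u)$ be the first index attaining the maximum. If $J(x,u)=j$, every $f_j$-rival of $u$ is an $f$-rival of $u$, because $f\ge f_j$ with equality at $(x,u)$.

Take a law $P$, and let $j(u)$ be a most likely value of $J$ given $U=u$. For some $j$, the set $E=\{(x,u):J(x,u)=j(u)=j\}$ has $P(E)\ge M^{-2}$. Each item with positive mass in $E$ has $P(E\mid U=u)\ge1/M$.

Fix $0<\zeta\le1/(4M^2)$. Repeatedly delete from $E$ all pairs of a user with $0<P(E\mid X=x)<\zeta^2$, or all pairs of an item with $0<P(E\mid U=u)<1/M-\zeta$. User deletions remove total mass at most $\zeta^2$. An item $u$ is deleted only after losing mass at least $\zeta P_U(u)$ to user deletions, so item deletions remove at most $\zeta$. At the end, $P(E)\ge1/(2M^2)$.

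Put $P'=P(\cdot\mid E)$. Its pairwise error for $f_j$ is at most $4M^4$ times that of $P$ for $f$. Fix $0<\alpha<\gamma$, take $n$ from Lemma A.3, and let $L$ be large. If $\mathrm{err}(P)\le\Lambda^{-2}/(4M^4)$, Lemma A.1 gives a set $S$, which we may take inside the support of $P'_U$. With $p'=P'_U(S)$, it satisfies
$$\mathrm{KL}(P'_{X|S}\|P'_X)\ge\alpha^2\log L-1,\qquad p'\log(1/p')\ge2/\Lambda .$$
The second inequality uses $\mathrm{KL}(P'_{X|S}\|P'_X)\le\log(1/p')$. By Lemma B.1, $p'\ge1/(\Lambda\log\Lambda)$. Hence
$$p=P_U(S)\ge p_0:=\frac1{2M^2\Lambda\log\Lambda}.$$

Let $r=P'_{X|S}/P'_X$ on the support of $P'_X$, and $r=0$ elsewhere. The deletions ensure that $\mathbb E_{P_X}r\le\zeta^{-2}$ and $P_{X|S}\ge(1/M-\zeta)P'_{X|S}$. Applying Lemma B.2 to $\log(1+r)$ gives
$$\mathrm{KL}(P_{X|S}\|P_X)\ge(1/M-\zeta)(\alpha^2\log L-1)-\log(1+\zeta^{-2}).$$

Also $\log(e/p)\le\log(e/p_0)=(1+o(1))\log L$ as $L\to\infty$. So for any $0\le s<(1/M-\zeta)\alpha^2$ and a sufficiently large constant $L$, the bit $W=\mathbb I[U\in S]$ satisfies
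$$I(X;W)-sH(W)\ge p\big[\mathrm{KL}(P_{X|S}\|P_X)-s\log(e/p)\big]\ge p_0 .$$
Here $H(W)=I(U;W)$, and no constant depends on $b$. Letting $\zeta\to0$ and $\alpha\to\gamma$ gives $s(\mathscr R)\ge\gamma^2/M$.

**Lower bound on $s$ in (b).** For $z$ uniform on $[-1,1]$ and $a,a'\in[-1,1]$,
$$2\,\mathrm{ReLU}(a+a')=4\Pr[-a'<z<a]=\mathbb E\big[(1+\mathrm{sgn}(a-z))(1+\mathrm{sgn}(a'+z))\big].$$
Expand the product and take a direct sum over $i$ with weights $\sqrt{|c_i|}$, placing the sign of $c_i$ on the user side. This puts $2f$, with margin $2\gamma$, in the form of Lemma A.3. Hence $s(\mathscr R)\ge4\gamma^2$.

**Part (c).** We claim that every gate is bounded, and that for each $\eta>0$ it is uniformly within $\eta$ of some $\langle\phi(x),\psi(u)\rangle$ with $\|\phi\|,\|\psi\|\le R$. The bound and $R$ depend only on the depth, the activation, $B_1$ and $\eta$.

This follows by induction on depth. Inputs and constants have one-dimensional representations. Linear combinations use weighted direct sums as in (b), and products use tensor products. The activation is uniformly continuous on a bounded interval, and is uniformly approximable there by a polynomial, which is built from the other two operations.

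Let $\tilde f$ be such an approximation of $f$ with $\eta=\gamma/4$, and enlarge $R$ so that $R^2>\gamma$. Every rival for $(\tilde f,\gamma/2)$ is a rival for $(f,\gamma)$, so a law has no larger pairwise error for the former. Applying Lemma A.3 to $\tilde f/R^2$ gives $s(\mathscr R)\ge\gamma^2/(4R^4)>0$.

**Upper bounds on $s$.** Let $U=(U_1,\dots,U_M)$ consist of independent uniform vectors in $\{\pm1\}^d$. Obtain $X_j$ from $U_j$ by flipping each coordinate independently with probability $(1-\alpha)/2$. Let $X=(J,X_J)$, where $J$ is an independent uniform index. By Lemma B.3 and the independence of the $U_j$, every item bit satisfies
$$I(X;V)=\frac1M\sum_jI(X_j;V)\le\frac{\alpha^2}M\sum_jI(U_j;V)\le\frac{\alpha^2}MI(U;V). \tag{10}$$
We use this law in three ways.

- For (a), take $\phi=X_J/\sqrt d$, $\psi_j=U_j/\sqrt d$ and $\gamma<\alpha<1$. The scores of the paired and independent items concentrate at $\alpha$ and $0$.
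- For (b), take $M=1$, $c_i=1/d$ and $2\gamma<\alpha<1$, and let $a_i,a_i'$ be the coordinates of $X_1,U_1$. The scores concentrate at $(1+\alpha)/2$ and $1/2$.
- For (d), take $M=d$, $\alpha=1$ and $\psi=U$. Let $\phi$ equal $X_J/d$ on block $J$ and zero elsewhere. The paired score is $1$, and the independent score concentrates at $0$.

In each case $b=O(d^2)$, and Hoeffding's inequality gives $\mathrm{err}(P)\le e^{-\Omega(d)}$. For any constant $C$, this is below $b^{-C}$ when $d$ is large, while (10) rules out (1) for $s\ge\alpha^2/M$. Let $\alpha\downarrow\gamma$ in (a), $\alpha\downarrow2\gamma$ in (b), and $d\to\infty$ in (d). ∎

### A.5 Proof of Corollary 4.5

If $\Delta_f(x,y)>\gamma$, the pair is 1-separated. The target is then retrieved with probability at least $1-\beta$, and the ranker selects it whenever it is retrieved. Thus
$$P^{\rm err}_{\text{two-stage}}\le\Pr[\Delta_f(x,y)\le\gamma]+\beta .$$
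Apply Lemma B.4 to the class $\{\Delta_f\}$, with the function $\Phi$ that is $1$ on $(-\infty,\gamma]$, $0$ on $[2\gamma,\infty)$, and linear in between. ∎

## B Auxiliary Lemmas

**Lemma B.1.** *If a binary variable $W$ takes one of its values with probability $p>0$, then for every $\Lambda>0$,*
$$H(W)\le p\log(e/p)\le\min\{2\sqrt p,\ p\log\Lambda+1/\Lambda\}.$$
*If $W=\mathbb I[U\in S]$ and $p=P_U(S)$, then $I(X;W)\ge p\,\mathrm{KL}(P_{X|S}\|P_X)$.*

*Proof.* The entropy bounds follow from $\log z\le z-1$ at $z=1/(1-p)$, $z=1/\sqrt p$ and $z=1/(p\Lambda)$. For the last claim, $I(X;W)$ is the sum of the stated term and the corresponding nonnegative term for the complement of $S$. ∎

**Lemma B.2** (Donsker–Varadhan inequality). *For distributions $Q,Q'$ on a finite set and any real function $\chi$,*
$$\mathrm{KL}(Q\|Q')\ge\mathbb E_Q\chi-\log\mathbb E_{Q'}e^\chi .$$
*In particular, for an event $A$ with $Q'(A)>0$, taking $\chi=\log(1+\mathbf 1_A/Q'(A))$ gives*
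$$\mathrm{KL}(Q\|Q')\ge Q(A)\log(1/Q'(A))-\log2 .$$

**Lemma B.3** ([2, 3]). *Let $U$ be uniform on $\{\pm1\}^d$, and obtain $X$ by flipping each coordinate independently with probability $(1-\alpha)/2$, where $0\le\alpha\le1$. If $X$ and $V$ are independent given $U$, then $I(X;V)\le\alpha^2I(U;V)$.*

**Lemma B.4** (Theorem 3.3 and Lemma 5.7 in [14]). *Let $\mathcal G$ be a class of real functions, and let $\Phi:\mathbb R\to[0,1]$ be $c_\Phi$-Lipschitz. With probability at least $1-\delta$ over i.i.d. samples $z_1,\dots,z_m$, every $g\in\mathcal G$ satisfies*
$$\mathbb E\,\Phi(g(z))\le\frac1m\sum_{i=1}^m\Phi(g(z_i))+2c_\Phi\hat{\mathcal R}_m(\mathcal G)+3\sqrt{\frac{\log(2/\delta)}{2m}} .$$
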